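\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Kol}{\operatorname{Kol}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\LARGE Sparse Random Block Matrices:\\[2mm] the optimal measure in finite dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip .6cm
\centerline{\textbf{Abstract}}
\vskip .3cm

We consider adjacency and Laplacian matrices on an Erd\H{o}s--R\'enyi graph of
average degree $Z$, with independent real symmetric $d\times d$ blocks, positive
semidefinite in the Laplacian case. For the usual blocks of finite rank $r$, the
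spectral distributions tend to the Effective Medium and Marchenko--Pastur laws
as $d\to\infty$ with $t=rZ/d$ fixed.

We determine how closely the logarithmic potential of these laws can be
approached at finite $d$. The competitors are all block measures with
$Z\av{\rank X}\le td$, scaled so that the second spectral moment (the first, for
the Laplacian) is at most $t$. No isotropy, smoothness or further tail condition
is assumed. For every $d$, the projector on a uniformly distributed direction
gives the smallest error at all nonzero imaginary (respectively, negative)
arguments of the potential, and it is essentially the only measure that does so.
The smallest error is asymptotic to an explicit constant over $d$. It follows
that every competitor is at Kolmogorov distance at least $c(t)/d$ from the limit.

This last bound fails if the degree is unrestricted: for $t>1$ and even $d$ we
construct anisotropic blocks of rank two at distance $O(e^{-cd^{1/3}})$ from the
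Effective Medium law.

\section{Introduction}

This note deals with sparse random block matrices whose blocks have finite
dimension $d$. We ask how close their spectrum can come to its universal
$d\to\infty$ limit, when the probability measure of the blocks is chosen in the
best possible way.

Let $\alpha_{ij}$ be the adjacency matrix of an Erd\H{o}s--R\'enyi graph with $N$
vertices and edge probability $Z/N$. Each edge carries an independent real
symmetric $d\times d$ block $X_{ij}=X_{ji}$, distributed as a random matrix $X$.
We treat two cases together, the adjacency and the Laplacian block matrices:
\begin{equation}
\begin{array}{lll}
{\rm (A)}& A_{ij}=\alpha_{ij}X_{ij},& Y=X^2,\\[1mm]
{\rm (L)}& L_{ij}=\delta_{ij}\sum_l A_{il}-A_{ij},\qquad& Y=X .
\end{array}
\end{equation}
In case (L) the blocks are always positive semidefinite. Brackets denote
expectations and $\tr$ is the trace in dimension $d$. To an ensemble we attach
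the numbers
\begin{equation}
t_0=\frac Zd\av{\rank X},\qquad t_1=\frac Zd\av{\tr Y},
\end{equation}
and we assume throughout that $t_1<\infty$. We write $\mu$ for the limit, as
$N\to\infty$, of the mean spectral distribution. The number $t_1$ fixes the
scale: it is the second moment of $\mu$ in case (A) and the first in case (L).

The best known example will be called the \emph{sphere ensemble}. It has $Z=td$
and $X=uu^T$, with $u$ uniform on the unit sphere of $\mathbb R^d$, so that
$t_0=t_1=t$. We denote its spectral distribution by $\sigma_d$. Blocks of this
form describe random networks of springs \cite{pari,ckmz,benet}. Pernici and
Cicuta \cite{pc} proved that $\sigma_d$ has a limit $\sigma_\infty$, which is the
Effective Medium Approximation of \cite{semer} in case (A) and a
Marchenko--Pastur law in case (L). For $\eta>0$ put
$g=\int(\eta+\ii x)^{-1}d\sigma_\infty$ in case (A) and
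$g=\int(\eta+x)^{-1}d\sigma_\infty$ in case (L). Then $g$ is the positive
solution of
\begin{equation}\label{ema}
\eta g+t\,w(g)=1,\qquad w(g)=\frac{g^2}{1+g^2}\ \ {\rm (A)},\qquad
w(g)=\frac{g}{1+2g}\ \ {\rm (L)} .
\end{equation}
Dembczak-Ko{\l}odziejczyk and Lytova \cite{dl} obtained the same limits for
bounded isotropic vectors whose quadratic forms concentrate. Cicuta and Pernici
\cite{cp} obtained them for several measures on blocks of finite rank $r$, with
$t=rZ/d$.

These theorems do not compare different measures at finite $d$. Simulations with
$2\le d\le8$ are reported in \cite{cp}: both Gaussian vectors and blocks of rank
two approach the limit more slowly than the sphere ensemble with the same $t$. One
may wonder whether some other measure does better, for instance one built from
orthogonal frames or spherical designs, or a mixture of ranks and lengths.

We compare measures through their logarithmic potentials
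\begin{equation}\label{pot}
U_\eta(\mu)=\int\log|\eta+\ii x|\,d\mu\ \ {\rm (A)},\qquad
U_\eta(\mu)=\int\log(\eta+x)\,d\mu\ \ {\rm (L)},\qquad \eta>0 .
\end{equation}
These determine $\mu$, which is symmetric in case (A). In Section 2 we show that,
among all ensembles with $t_0\le t$ and $t_1\le t$, the sphere ensemble has the
potential closest to that of $\sigma_\infty$, for each $d$ and each $\eta$. We
then evaluate its error, which is of order $1/d$. In Section 3 we remove the
condition $t_0\le t$ in case (A). For bounded isotropic blocks an obstruction of
order $1/d$ remains in the first eight moments, while for $t>1$ anisotropic
blocks can beat every power of $d$.

The closest extremal results known to us concern a single family of vectors: the
minimization of positive definite pair energies by the uniform measure
\cite{sch,dgs}, the Welch bound \cite{welch}, and its extension to low moments of
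random subframes \cite{hzg}. Here the quantity to be optimized depends on
infinitely many blocks, through the resolvent on a tree. Our proof belongs to the
family of interpolation arguments \cite{gt,fl}; a kernel of negative type drives
it, as in \cite{salez}. Concavity of $\log\det$ and rotation invariance were
combined in \cite{tel} to optimize a covariance matrix. We need concavity in the
probability measure itself. The passage from the graph to the tree follows
\cite{bl,bls}.

\section{Expectations of the logarithm}

The following statements hold in both cases (A) and (L).

\begin{theorem}\label{T1}
Let $d\ge1$, $t>0$ and $\eta>0$. Every ensemble with $t_0\le t$ and $t_1\le t$
satisfies
\begin{equation}\label{main}
U_\eta(\mu)\le U_\eta(\sigma_d).
\end{equation}
Equality holds if and only if $Z\Pr(X\ne0)=td$ and, conditionally on $X\neq0$,
$Y=uu^T$ with $u$ uniform on the unit sphere.
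\end{theorem}

Thus the optimal ensemble is unique, except for the freedom to add edges with
zero blocks and, in case (A), to change the signs of the blocks.

\begin{theorem}\label{T2}
Let $t>0$ and $\eta>0$. Then $U_\eta(\sigma_d)<U_\eta(\sigma_\infty)$ for all
$d$. With $\xi=t\,w(g)^2\in(0,1)$ given by eq.~\eqref{ema},
\begin{equation}\label{rate}
\lim_{d\to\infty}d\,\big[U_\eta(\sigma_\infty)-U_\eta(\sigma_d)\big]
=\frac{\kappa(\xi)}2,\qquad
\kappa(\xi)=\frac{\xi}{1-\xi}-\log(1-\xi)-2\xi>0 .
\end{equation}
\end{theorem}

Let $\Kol$ denote the supremum distance between distribution functions.

\begin{corollary}
For each $t>0$ there is $c(t)>0$ such that, in every dimension $d$, every
ensemble with $t_0\le t$ satisfies
\begin{equation}\label{kol}
\Kol(\mu,\sigma_\infty)+\max(t_1-t,0)\ \ge\ \frac{c(t)}d .
\end{equation}
\end{corollary}

We first prove an inequality for a single vertex. We then apply it to the
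vertices of the graph in random order, until only isolated edges are left.

\subsection{One vertex}

Let $\Lambda$ be a finite measure on positive semidefinite $d\times d$ matrices,
with $\int\tr H\,d\Lambda<\infty$. Let $S_\Lambda$ be the sum of the points of a
Poisson process of intensity $\Lambda$. Mass at $H=0$ plays no role and is
disregarded. For a probability measure $\nu$ on $(0,1/\eta]$, and $\gamma$ with
law $\nu$, define
\begin{gather}
R_\Lambda=(\eta+S_\Lambda)^{-1},\qquad
\Psi(\Lambda)=\av{\log\det(\eta+S_\Lambda)},\nonumber\\
\Theta_\nu(\Lambda)=\Psi(\Lambda)-\int\av{\log\det(1+\gamma H)}\Lambda(dH).
\end{gather}

\begin{lemma}\label{L1}
Let $\Lambda_*\ne0$ be invariant under orthogonal conjugation and concentrated on
matrices of rank one. Let $\nu$ be the law of $(R_{\Lambda_*})_{11}$. Then
$\Theta_\nu(\Lambda)\le\Theta_\nu(\Lambda_*)$ for every $\Lambda$, with equality
only for $\Lambda=\Lambda_*$.
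\end{lemma}

\begin{proof}
Put $f(S)=\log\det(\eta+S)$ and consider a segment $\Lambda_s=\Lambda_0+s\Delta$,
where $\Delta=\Lambda_1-\Lambda_0$. The series
\[
\Psi(\Lambda_s)=e^{-|\Lambda_s|}\sum_{n\ge0}\frac1{n!}
\int f(H_1+\dots+H_n)\,d\Lambda_s^{\otimes n}
\]
can be differentiated term by term, because $0\le f(S)-f(0)\le\tr S/\eta$. With
$S=S_{\Lambda_s}$ and $R=R_{\Lambda_s}$, this gives
\begin{align}
\partial_s\Psi&=\int\av{\log\det(1+RH)}\Delta(dH),\label{d1}\\
\partial_s^2\Psi&=\iint\big\langle f(S+H+H')-f(S+H)-f(S+H')+f(S)\big\rangle
\,\Delta(dH)\Delta(dH').\label{d2}
\end{align}

\emph{Splitting into rank one.} Choose measurably a spectral decomposition
$H=\sum_ax_ax_a^T$, with nonzero orthogonal $x_a$. Let
$\Lambda'=\int\sum_a\delta_{x_ax_a^T}\,\Lambda(dH)$. By Hadamard's inequality,
\begin{equation}\label{had}
\det(1+RH)=\det\big(\delta_{ab}+x_a^TRx_b\big)\le\prod_a(1+x_a^TRx_a).
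\end{equation}
So \eqref{d1} is nonnegative on the segment from $\Lambda$ to $\Lambda'$. For
$R=\gamma I$ there is equality in \eqref{had}, so the linear part of $\Theta_\nu$
has the same value at both ends. Hence
$\Theta_\nu(\Lambda)\le\Theta_\nu(\Lambda')$.

\emph{Concavity in rank one.} For $H=xx^T$ and $H'=yy^T$, the quantity averaged
in \eqref{d2} equals
\[
\log\left(1-\frac{(x^TRy)^2}{(1+x^TRx)(1+y^TRy)}\right)
=-\sum_{k\ge1}\frac{(\hat x\cdot\hat y)^{2k}}k,\qquad
\hat x=\frac{R^{1/2}x}{\sqrt{1+x^TRx}} .
\]
Its modulus is at most $\log(1+|x|^2/\eta)$, so we may integrate term by term. On
the segment from $\Lambda_*$ to $\Lambda'$ we find
\begin{equation}\label{conc}
\partial_s^2\Psi=-\sum_{k\ge1}\frac1k
\av{\Big\|\int\hat x^{\otimes2k}\,d\Delta\Big\|^2}\le0 .
\end{equation}
By invariance, $x^TR_{\Lambda_*}x$ has the law of $\gamma|x|^2$. Therefore
\eqref{d1} shows that $\partial_s\Theta_\nu=0$ at $s=0$. Concavity gives
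$\Theta_\nu(\Lambda')\le\Theta_\nu(\Lambda_*)$.

\emph{Equality.} In case of equality, \eqref{conc} vanishes. With positive
probability the process has no points, and then $\hat x=x/\sqrt{\eta+|x|^2}$. So
$\Delta$ annihilates every polynomial without constant term in the bounded matrix
$\hat x\hat x^T$. This matrix determines $xx^T$, whence $\Lambda'=\Lambda_*$.

The derivative on the first segment vanishes too. At the end point $\Lambda_*$
this forces equality in \eqref{had}, that is $x_a^TR_{\Lambda_*}x_b=0$ almost
surely for $a\ne b$, for $\Lambda$-almost every $H$. With positive probability the
process consists of one point $yy^T$, of uniform direction. Then
$x_a^TR_{\Lambda_*}x_b$ is a nonzero multiple of $(x_a\cdot y)(x_b\cdot y)$,
which is almost surely nonzero. So $H$ has rank one and
$\Lambda=\Lambda'=\Lambda_*$.
\end{proof}

\subsection{Cutting the vertices}

For positive semidefinite $G,G'$ define
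\begin{equation}
\begin{array}{lll}
{\rm (A)}&H_X(G)=XGX,&K_X(G',G)=\log\det(1+G'XGX),\\[1mm]
{\rm (L)}&H_X(G)=X(1+GX)^{-1},\quad&K_X(G',G)=\log\det(1+(G'+G)X).
\end{array}
\end{equation}
A scalar argument stands for a multiple of the identity. The matrix $H_X(G)$ is
positive semidefinite, and it has the same range as $X$ when $G$ is positive
definite. In both cases
\begin{equation}\label{KH}
K_X(G',G)=K_X(0,G)+\log\det\big(1+G'H_X(G)\big).
\end{equation}

Fix a law $\nu$ on $(0,1/\eta]$ and $s\in[0,1]$. Consider the recursion in
distribution
\begin{equation}\label{rec}
G=\begin{cases}
\gamma I&\text{with probability }1-s,\\
\big(\eta+\sum_{j=1}^kH_{X_j}(G_j)\big)^{-1}&\text{with probability }s .
\end{cases}
\end{equation}
Here $\gamma$ has law $\nu$, $k$ is Poisson with mean $Z$, and all variables on
the right are independent. For $s=1$ this is the cavity equation.

\begin{lemma}\label{L2}
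The iteration of \eqref{rec} started from $\gamma I$ converges in law to a
solution $G^s$. The law of $G^1$ does not depend on $\nu$. The limit $\mu$ exists,
and $\av{\tr G^1}/d$ equals $\int(\eta+\ii x)^{-1}d\mu$ in case {\rm (A)} and
$\int(\eta+x)^{-1}d\mu$ in case {\rm (L)}.

Let $\Lambda^s$ be $Z$ times the law of $H_X(G^s)$, with $X$ independent of $G^s$.
Then, for $\gamma,\gamma'$ of law $\nu$, independent of each other and of $X$,
\begin{equation}\label{sum}
d\,U_\eta(\mu)=\frac Z2\av{K_X(\gamma,\gamma')}
+\int_0^1\Theta_\nu(\Lambda^s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Independently for each vertex of the graph, leave it \emph{whole} with
probability $s$ and \emph{cut} it otherwise. A cut vertex of degree $k$ is
replaced by $k$ new leaves. Each of them keeps one of the edges and receives an
independent weight $\gamma$ of law $\nu$. On the new graph let $M=D+\ii A$ or
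$M=D+L$, where the block diagonal matrix $D$ equals $\eta I$ at whole vertices and
$\gamma^{-1}I$ at new leaves. The Hermitian part of $M$ is at least $\eta$, so
$\|M^{-1}\|\le1/\eta$. Set
\[
W=|\det M|\prod_{\text{new leaves}}\gamma^d,\qquad F_N(s)=\frac1N\av{\log W}.
\]

\emph{The local limit.} Make the same construction on the Galton--Watson tree with
Poisson$(Z)$ offspring. We claim that almost surely $Mx=0$ has no nonzero solution
in $\ell^2$.

Call an edge bad if its block has norm larger than $b$, or if one of its ends has
degree larger than $b$ before cutting. The expected number of paths of length
$j+n$ from the root whose last $n$ edges are bad is at most
$Z^{j+n}p^{\lfloor n/2\rfloor}$, where
$p=\Pr(\|X\|>b)+2\Pr(2+\mathrm{Poisson}(Z)>b)$. Choose $b$ with $Z^2p<1$. Then all
clusters of bad edges are finite, so the vertices are exhausted by finite sets $V$
with no bad boundary edge. If $Mx=0$ and $x\in\ell^2$, then along these sets
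\[
\eta\|x_V\|^2\le\operatorname{Re}x_V^*Mx_V=-\operatorname{Re}x_V^*Mx_{V^c}
\le b^2\|x\|\,\|x_{V^c}\|\longrightarrow0 .
\]
This proves the claim. It holds as well after removing the root and its edges.

Now take finite matrices $M_n$, with Hermitian part at least $\eta$, which agree
with $M$ on larger and larger balls. For a coordinate vector $e$, the vectors
$M_n^{-1}e$ have norm at most $1/\eta$. Every coordinatewise limit point solves
$Mx=e$ in $\ell^2$. By the claim, the entries of $M_n^{-1}$ converge, and the
limits do not depend on the sequence $M_n$.

One such sequence is the tree stopped at depth $n$, with all vertices of depth $n$
cut. On it, Schur complements give the iteration of \eqref{rec}. Another is the
random graph seen from a fixed vertex, which can be coupled with the tree so that
each ball eventually agrees. This proves the statements on $G^s$ and the
convergence of the mean Stieltjes transforms. The mean spectral distributions have
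second moment (A), or first moment (L), at most $t_1$. Hence they converge weakly,
the logarithm is uniformly integrable, and
\[
F_N(1)\to d\,U_\eta(\mu).
\]
For $s=0$ the graph consists of isolated edges, each contributing
$K_X(\gamma,\gamma')$ to $\log W$. So $F_N(0)\to\frac Z2\av{K_X(\gamma,\gamma')}$.

\emph{The derivative.} Fix a vertex $o$. By symmetry,
$F_N'(s)=\av{\log W^{\rm whole}-\log W^{\rm cut}}$, where the superscript
prescribes the state of $o$. Let $X_1,\dots,X_k$ be the blocks at $o$, and
$\gamma_1,\dots,\gamma_k$ the weights of its leaves when it is cut.

Removing the $j$-th edge changes $M$ by a matrix of rank at most $2d$ and norm at
most $2\|X_j\|$. Both inverses have norm at most $1/\eta$, so $\log|\det M|$
changes by at most $2d\log(1+2\|X_j\|/\eta)$. Consequently
\[
|\log W^{\rm whole}-\log W^{\rm cut}|\le
d\,|\log\eta|+4d\sum_j\log(1+2\|X_j\|/\eta).
\]
The right side is bounded in $L^2$, uniformly in $N$ and $s$.

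Let $M^\circ$ and $W^\circ$ refer to the graph without $o$ and its edges, the
other ends of these edges being kept. The ratios $W^{\rm whole}/W^\circ$ and
$W^{\rm cut}/W^\circ$ are moduli of polynomials in the $X_j$, the $\gamma_j$ and
the entries of $(M^\circ)^{-1}$ between those $k$ ends. By the local limit, these
entries converge to a block diagonal matrix. Its blocks $G_j$ are independent
copies of $G^s$, independent of the $X_j$ and $\gamma_j$. With $H_j=H_{X_j}(G_j)$,
Schur complements give in the limit
\[
\log\frac{W^{\rm whole}}{W^\circ}=\sum_jK_{X_j}(0,G_j)
+\log\det\Big(\eta+\sum_jH_j\Big),\qquad
\log\frac{W^{\rm cut}}{W^\circ}=\sum_jK_{X_j}(\gamma_j,G_j).
\]
The $H_j$ form a Poisson process of intensity $\Lambda^s$. By \eqref{KH},
$F_N'(s)\to\Theta_\nu(\Lambda^s)$. Integration in $s$ proves \eqref{sum}.
\end{proof}

\subsection{Optimality of the sphere}

For scalars $x,y\ge0$ put $K(x,y)=\log(1+q(x,y))$, where
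\[
{\rm (A)}\quad q(x,y)=xy,\quad h(y)=y;\qquad\qquad
{\rm (L)}\quad q(x,y)=x+y,\quad h(y)=\frac1{1+y}.
\]
For a unit vector $u$ one has $H_{uu^T}(G)=h(u^TGu)\,uu^T$.

\begin{proof}[Proof of Theorem \ref{T1}]
Consider first the sphere ensemble. Its matrix $G^1$ is orthogonally invariant in
law. Let $\nu$ be the law of $(G^1)_{11}$. Let $\Lambda_*$ be $td$ times the law
of $h(\gamma)uu^T$, with $\gamma$ of law $\nu$ and $u$ uniform and independent.

If $G$ is any invariant random matrix whose entry $G_{11}$ has law $\nu$, then
$u^TGu$ has law $\nu$ and is independent of $u$. So $td$ times the law of
$H_{uu^T}(G)$ is $\Lambda_*$. For $G=G^1$, eq.~\eqref{rec} shows that
$R_{\Lambda_*}$ has the law of $G^1$. Thus $(\Lambda_*,\nu)$ satisfies the
hypotheses of Lemma \ref{L1}. Moreover, with this $\nu$, every iterate of
\eqref{rec} is invariant and has $G_{11}$ of law $\nu$, whatever the value of $s$.
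Hence $\Lambda^s=\Lambda_*$ for all $s$, and \eqref{sum} becomes
\begin{equation}\label{bethe}
d\,U_\eta(\sigma_d)=\frac{td}2\av{K(\gamma,\gamma')}+\Theta_\nu(\Lambda_*).
\end{equation}

Now apply \eqref{sum} to an arbitrary ensemble, with the same $\nu$. By Lemma
\ref{L1} the integral is at most $\Theta_\nu(\Lambda_*)$. For the other term write
$q=q(\gamma,\gamma')>0$. Then $K_X(\gamma,\gamma')=\sum_y\log(1+qy)$, summed over
the nonzero eigenvalues $y$ of $Y$. The tangent at $y=1$ gives
\begin{equation}\label{tan}
\log(1+qy)\le\Big(\log(1+q)-\frac q{1+q}\Big)+\frac q{1+q}\,y .
\end{equation}
Both coefficients are positive. From $t_0\le t$ and $t_1\le t$ we get
$Z\av{K_X(\gamma,\gamma')}\le td\av{K(\gamma,\gamma')}$. Comparison with
\eqref{bethe} proves \eqref{main}.

Suppose equality holds. Then $t_0=t$, and all nonzero eigenvalues of $Y$ equal
$1$, since \eqref{tan} is strict for $y\ne1$. Also $\Lambda^s=\Lambda_*$ for almost
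every $s$. The matrix $G^s$ is positive definite by \eqref{rec}, so $X$ has the
same range as $H_X(G^s)$. Therefore a nonzero block has rank one and a uniformly
distributed direction. Conversely, zero blocks, and signs in case (A), do not
affect \eqref{rec}. So all the ensembles described in the theorem have
$\mu=\sigma_d$.
\end{proof}

\subsection{The smallest error for large $d$}

\begin{proof}[Proof of Theorem \ref{T2}]
Constants may depend on $t$ and $\eta$. We have $\xi<1$ because $tw<1$ and $w<1$.
Also $\kappa(\xi)=\sum_{k\ge2}(1+1/k)\xi^k>0$.

\emph{Concentration.} Let $\Lambda$ be $sd$ times the law of $h\,uu^T$, where
$s\le t$, $u$ is uniform and $h\ge0$ is bounded and independent of $u$. Put
$R=R_\Lambda$ and $\gamma=R_{11}$. Then $\gamma$ has the law of $u^TRu$, with $u$
independent of $R$. Adding or removing one point changes $\tr R$ by at most
$1/\eta$. Concentration on the sphere, the bounded differences inequality given
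the number of points, and the Poisson fluctuations of this number yield
\begin{equation}\label{mom}
\av{|\gamma-\av\gamma|^p}=O(d^{-p/2}),\qquad p=2,3,
\end{equation}
uniformly in $s$. Take the trace of $(\eta+S_\Lambda)R=I$ and apply the Mecke
formula \cite{lp} and the formula for a perturbation of rank one. The result is
\begin{equation}\label{mecke}
1=\eta\av\gamma+s\av{\frac{h\gamma}{1+h\gamma}},
\end{equation}
with $h$ and $\gamma$ independent.

We use this for $\Lambda_*$, and for the measure $\Lambda_g$ equal to $td$ times
the law of $h(g)uu^T$. Let $\nu$ and $\nu_g$ be the corresponding laws of
$\gamma$. By \eqref{mom} and Taylor's formula, \eqref{mecke} gives for
$x=\av\gamma$, respectively,
\[
\eta x+t\,w(x)=1+O(1/d),\qquad \eta x+\frac{t\,h(g)x}{1+h(g)x}=1+O(1/d).
\]
Both left sides have derivative at least $\eta$ and equal $1$ at $x=g$. So
$\av\gamma=g+O(1/d)$. Hence, for $\rho=\nu$ and for $\rho=\nu_g$,
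\begin{equation}\label{C2}
\Big|\int\varphi\,d\rho-\varphi(g)\Big|\le\frac Cd\,\|\varphi\|_{C^2[0,1/\eta]} .
\end{equation}

\emph{Reduction to one vertex.} Write $K[\rho,\rho']=\iint K\,d\rho\,d\rho'$ and
define
\[
B(\rho)=\frac{td}2K[\rho,\rho]+\Theta_\rho(\Lambda_g).
\]
Eq.~\eqref{bethe} and Lemma \ref{L1} for $(\Lambda_*,\nu)$ give
$d\,U_\eta(\sigma_d)\ge B(\nu)$. Eq.~\eqref{sum} with the law $\nu_g$, and Lemma
\ref{L1} for $(\Lambda_g,\nu_g)$, give $d\,U_\eta(\sigma_d)\le B(\nu_g)$. Since
$\log(1+xh(g))=K(x,g)-K(0,g)$,
\[
B(\rho)=\Psi(\Lambda_g)+td\Big(K(0,g)-\frac12K(g,g)\Big)
+\frac{td}2K[\rho-\delta_g,\rho-\delta_g].
\]
Apply \eqref{C2} in each variable of $K$. The last term is $O(1/d)$ for both
choices of $\rho$. Thus
\begin{equation}\label{red}
d\,U_\eta(\sigma_d)=\Psi(\Lambda_g)+C_1d+O(1/d),
\end{equation}
with $C_1$ independent of $d$.

\emph{The constant term.} It remains to find the correction to the mean of a
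linear statistic of a sample covariance matrix. The calculation is of a familiar
type \cite{bs}, but here the number of vectors is Poisson. Let $S$ be the sum of a
Poisson$(sd)$ number of uniform projectors of rank one. Put
\[
\lambda=\eta/h(g),\qquad R=(\lambda+S)^{-1},\qquad \gamma=R_{11},\qquad
\phi(s)=\av{\log\det(\lambda+S)}.
\]
Then $\Psi(\Lambda_g)=d\log h(g)+\phi(t)$, and $\phi'(s)=d\av{\log(1+\gamma)}$ by
\eqref{d1}. Define functions $m>0$, $w$, $\xi$ of $s$ by
\[
\lambda m+sw=1,\qquad w=\frac m{1+m},\qquad \xi=sw^2 .
\]
At $s=t$ one has $m=g\,h(g)$, so $w$ and $\xi$ take the values in the theorem.
Differentiation gives
\begin{equation}\label{xi}
-\partial_\lambda m=\frac{m^2}{1-\xi},\qquad
\partial_s\xi=w^2\Big(1-\frac{2sw(1-w)}{1-\xi}\Big).
\end{equation}
By the Marchenko--Pastur theorem \cite{mp}, $\tr R/d\to m$ and
$\tr R^2/d\to m^2/(1-\xi)$ in probability.

Adding a uniform projector $uu^T$ to $S$ changes $\tr R$ by the bounded variable
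$T=-u^TR^2u/(1+u^TRu)$, which tends to $-mw/(1-\xi)$ in probability. The first
chaos lower bound and the Poincar\'e inequality for Poisson functionals
\cite[Ch.~18]{lp} give $sd\av T^2\le\Var(\tr R)\le sd\av{T^2}$. Averaging over the
sphere gives
\[
\Var\gamma=\frac2{d+2}\av{\frac{\tr R^2}d-\Big(\frac{\tr R}d\Big)^2}
+\frac{\Var(\tr R)}{d^2}.
\]
Therefore
\[
d\Var\gamma\to m^2\Big(\frac{2\xi}{1-\xi}+\frac\xi{(1-\xi)^2}\Big)=m^2\kappa'(\xi).
\]
Now use \eqref{mom} and \eqref{mecke} with $h=1$ and $\lambda$ in place of $\eta$.
As before $\av\gamma-m=O(1/d)$, and expansion to second order gives
\[
\av\gamma-m=\frac{sm}{(1-\xi)(1+m)^3}\Var\gamma+O(d^{-3/2}).
\]
Expanding the logarithm and using \eqref{xi},
\[
\phi'(s)-d\log(1+m)\ \longrightarrow\
w^2\kappa'(\xi)\Big(\frac{sw(1-w)}{1-\xi}-\frac12\Big)
=-\frac12\,\partial_s\kappa(\xi).
\]
The left side is bounded uniformly in $d$ and $s\le t$. We integrate from
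$\phi(0)=d\log\lambda$ and insert the result in \eqref{red}:
\[
d\,U_\eta(\sigma_d)=C_2d-\tfrac12\kappa(\xi)+o(1),
\]
with $C_2$ independent of $d$. Since $\sigma_d\to\sigma_\infty$ with $t_1$ fixed,
$C_2=U_\eta(\sigma_\infty)$. This proves \eqref{rate}.

\emph{Strict inequality.} Split $\mathbb R^{2d}$ into two orthogonal subspaces of
dimension $d$. Choose one with probability $1/2$, take $u$ uniform on its unit
sphere, and let $X=uu^T$, $Z=2td$. The block matrix is a direct sum of two
matrices of the sphere ensemble in dimension $d$, so its spectral distribution is
$\sigma_d$. Theorem \ref{T1} in dimension $2d$ gives
$U_\eta(\sigma_d)<U_\eta(\sigma_{2d})$. Iterating,
$U_\eta(\sigma_d)<U_\eta(\sigma_\infty)$.
\end{proof}

\begin{proof}[Proof of the Corollary]
By Theorem \ref{T2}, $U_1(\sigma_\infty)-U_1(\sigma_d)\ge c/d$ for all $d\ge1$,
with $c>0$ depending on $t$. If $t_1>t$, rescaling the blocks to $t_1=t$ lowers
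$U_1(\mu)$ by at most $\log(t_1/t)$. So Theorem \ref{T1} gives in all cases
\[
U_1(\sigma_\infty)-U_1(\mu)\ge\frac cd-\frac{\max(t_1-t,0)}t .
\]
Let $f\ge0$ be the integrand of $U_1$ in \eqref{pot}, and let $b$ be its maximum
on the compact support of $\sigma_\infty$. The function $\min(f,b)$ has total
variation at most $2b$. Hence
\[
U_1(\sigma_\infty)-U_1(\mu)\le\int\min(f,b)\,d(\sigma_\infty-\mu)
\le2b\,\Kol(\mu,\sigma_\infty).\qedhere
\]
\end{proof}

\noindent Remarks.

The ensembles of finite rank in \cite{cp} have $t_0=t$. Once the radius is chosen
so that $t_1=t$, Theorem \ref{T1} shows that the ball, the Gaussian measure and
all the measures of rank $r\ge2$ have a strictly larger error in $U_\eta$ than the
sphere. In this sense the ordering seen in the simulations holds for every $d$.

For $0<p<2$, the function $|x|^p$ is a positive multiple of
$\int_0^\infty\log(1+x^2/\eta^2)\eta^{p-1}d\eta$. So, among ensembles with
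$t_0,t_1\le t$, the sphere maximizes $\int|x|^pd\mu$ for $0<p<2$ in case (A), and
likewise for $0<p<1$ in case (L). Letting $p\to0$, it also minimizes the weight
$\mu(\{0\})$ of the zero modes.

\section{Larger degree and other ensembles}

In this section we consider case (A) and allow any degree $Z$. We first show that,
for isotropic blocks, a larger degree cannot remove the error of order $1/d$ from
the moments.

\begin{proposition}
Let $X$ be bounded and not identically zero, with $\av{X^2}$ a multiple of the
identity. For every $Z>0$ the free cumulants $c_k$ of $\mu$ satisfy
\begin{equation}\label{cum}
c_8\ \ge\ \frac{c_6^2}{c_4}+\frac{6\,c_4^2}{d+2},
\end{equation}
with equality for the sphere ensemble.
\end{proposition}

All even free cumulants of $\sigma_\infty$ equal $t$. So such ensembles cannot
reproduce its first eight moments with an error $o(1/d)$.

\begin{proof}
Put $a_k=Z\av{\tr X^{2k}}/d$, and let $Y'$ be an independent copy of $Y=X^2$.
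Insert $Z\av{X^2}=a_1I$ in the expansion of the moments over closed walks on trees
\cite{cp,cp1}. One finds $\mu_2=a_1$, $\mu_4=a_2+2a_1^2$,
$\mu_6=a_3+6a_1a_2+5a_1^3$ and
\[
\mu_8=a_4+8a_1a_3+28a_1^2a_2+14a_1^4
+\frac{4Z^2}d\tr\big(\av{X^4}^2\big)+\frac{2Z^2}d\av{\tr YY'YY'} .
\]
The fifth term is at least $4a_2^2$. The relations between moments and free
cumulants then give $c_4=a_2$, $c_6=a_3$ and
$c_8\ge a_4+\frac{2Z^2}d\av{\tr YY'YY'}$. By the Cauchy--Schwarz inequality,
$a_4\ge a_3^2/a_2$.

Take spectral decompositions $Y=\sum y_au_au_a^T$ and
$Y'=\sum y'_bu'_b(u'_b)^T$, and let $C_{ab}=\sqrt{y_ay'_b}\;u_a\cdot u'_b$. Then
$\tr YY'YY'=\tr(CC^T)^2\ge\sum_{a,b}C_{ab}^4$. So
\[
Z^2\av{\tr YY'YY'}\ \ge\ \Big\|Z\Big\langle\sum_ay_a^2u_a^{\otimes4}\Big\rangle\Big\|^2
\ \ge\ \frac{3\,(d\,a_2)^2}{d(d+2)} .
\]
The last step is the real Welch bound: averaging a tensor over the orthogonal
group does not increase its norm. This proves \eqref{cum}. For the sphere ensemble
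every step is an equality.
\end{proof}

When isotropy and the bound on the degree are both dropped, the approximation can
be much better.

\begin{theorem}\label{T3}
Let $t>1$. There are $C,c>0$ such that, for every even $d$, some ensemble of type
{\rm (A)} with bounded blocks of rank two, $t_1=t$ and sufficiently large finite
degree $Z$ satisfies
\[
\Kol(\mu,\sigma_\infty)\le C\,e^{-cd^{1/3}} .
\]
\end{theorem}

\begin{proof}
Let $d=2n$. Let $\tau$ be the Marchenko--Pastur law of mean $t$ with density
$\sqrt{4t-(y-1-t)^2}/(2\pi y)$ on $J=[(\sqrt t-1)^2,(\sqrt t+1)^2]$. We use the
following case of the theorem of Gilboa and Peled \cite{gp}. If a probability
density on an interval lies between two positive multiples of the semicircle
density of that interval, there is $C$ such that, for all $\ell\ge1$ and
$n\ge C\ell^3$, the uniform measure on some $n$ points of the interval, not
necessarily distinct, has the same moments up to order $\ell$.

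This applies to $\tau$ because $t>1$. It gives points $y_1,\dots,y_n\in J$ whose
uniform measure $\tau_n$ matches $\ell=\lfloor cn^{1/3}\rfloor$ moments of $\tau$.
If $\ell=0$ we take all $y_a=t$. Let $e_1,\dots,e_n,f_1,\dots,f_n$ be an
orthonormal basis, and define
\[
X=\sqrt{\frac{n\,y_a}Z}\;\big(e_af_b^T+f_be_a^T\big),
\]
with $a,b$ independent and uniform in $\{1,\dots,n\}$. Then $t_1=t$.

\emph{The limit of large degree.} The solution $G^1$ of \eqref{rec} is diagonal.
As $Z\to\infty$ with $n$ fixed, the entries of $\sum_jX_jG_jX_j$ have variance
$O(1/Z)$. Let $p_a$ be the mean entry of $G^1$ at $e_a$, and $q$ the common mean
entry at the $f_b$. Their limit points satisfy
\[
p_a=\frac1{\eta+y_aq},\qquad \frac1q=\eta+\frac1n\sum_ay_ap_a ,
\]
which imply $\frac1n\sum_ap_a=q$. Let $\bar\mu$ be a weak limit point of $\mu$ as
$Z\to\infty$, and put $m_n(z)=\int(x^2-z)^{-1}d\bar\mu$. Then
$q=\eta\,m_n(-\eta^2)$. By analytic continuation, $m_n(z)$ solves
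\begin{equation}\label{sil}
z=-\frac1m+\int\frac y{1+ym}\,d\tau_n(y),\qquad \operatorname{Im}z>0 .
\end{equation}
This equation has exactly one solution $m$ in the upper half plane \cite{sb}.

\emph{The same equation for the limit law.} Let
$m(z)=\int(x^2-z)^{-1}d\sigma_\infty$ and
$\psi=-1-zm=\int x^2(z-x^2)^{-1}d\sigma_\infty$. Eq.~\eqref{ema} becomes
\begin{equation}\label{psi}
z=\frac{(1+\psi)^2(t+\psi)}\psi,\qquad -\frac1m=1+t+\psi+\frac t\psi .
\end{equation}
For $\operatorname{Im}z>0$ one has $\operatorname{Im}\psi<0$. If $|\psi|=1$, then
$(1+\psi)^2/\psi\ge0$, and \eqref{psi} would give $\operatorname{Im}z\le0$. Since
$\psi\to0$ as $z\to\ii\infty$, it follows that $|\psi|<1$ in the upper half plane.

The Stieltjes transform of $\tau$ is given by $\int y(\omega-y)^{-1}d\tau=\psi$
for $\omega=1+t+\psi+t/\psi$ and $0<|\psi|<\sqrt t$. So $m(z)$ solves \eqref{sil}
with $\tau$ in place of $\tau_n$.

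\emph{Comparison.} Because $|\psi|<1<\sqrt t$, the point $-1/m(z)$ stays outside a
fixed ellipse whose foci are the ends of $J$. The functions $y\mapsto y/(1+ym(z))$
are therefore analytic and uniformly bounded inside a smaller such ellipse. They
are approximated on $J$ by polynomials of degree $\ell$, with an error
exponentially small in $\ell$ and uniform in $z$. Hence $m(z)$ solves \eqref{sil}
at a point $z'$ with $|z'-z|\le\varepsilon=Ce^{-cn^{1/3}}$. We may assume that
$\varepsilon$ is small. For $\operatorname{Im}z\ge2\varepsilon$, uniqueness gives
$m(z)=m_n(z')$, and so
\[
|m(z)-m_n(z)|\le\frac{2\varepsilon}{(\operatorname{Im}z)^2}.
\]

Convolve the two laws of $x^2$ with a Cauchy law of width $\varepsilon^{1/4}$. The
resulting densities differ by $O(\varepsilon^{1/2})$. Both have mass
$O(\varepsilon^{1/4})$ outside $[-\varepsilon^{-1/4},\varepsilon^{-1/4}]$, since
the mean of $x^2$ is at most $t$. The convolution moves each law by
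$O(\varepsilon^{1/8})$ in L\'evy distance. So the laws of $x^2$ under $\bar\mu$
and $\sigma_\infty$ are at L\'evy distance $O(\varepsilon^{1/8})$. The same holds
for $\mu$ in place of $\bar\mu$, for a suitable large finite $Z$.

Finally, \eqref{psi} gives $|zm^2|=|\psi/(t+\psi)|\le1/(t-1)$. Thus
$\sigma_\infty$ has a bounded density, and the distribution function of $x^2$
under $\sigma_\infty$ is H\"older of order $1/2$. As $\mu$ and $\sigma_\infty$ are
symmetric, $\Kol(\mu,\sigma_\infty)=O(\varepsilon^{1/16})$.
\end{proof}

Random regular graphs lead to the same limit for blocks of finite rank \cite{cp},
but Theorem \ref{T1} and the bound $U_\eta(\mu)<U_\eta(\sigma_\infty)$ rely on the
Poisson law of the degrees. For an integer $t\ge3$, take a $t$-regular graph with
$X=I$. It has $t_0=t_1=t$ and fourth moment $2t^2-t$, against $2t^2+t$ for
$\sigma_\infty$. Its potential therefore exceeds $U_\eta(\sigma_\infty)$ for large
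$\eta$.

\section{Conclusions}

Many block measures share the same limit as $d\to\infty$, but at finite $d$ one of
them is distinguished. On the Erd\H{o}s--R\'enyi graph, under the normalizations
$t_0\le t$ and $t_1\le t$, the uniform projector of rank one gives the best
approximation to the logarithmic potential of the limit, for both the adjacency
and the Laplacian matrix. The asymptotic error $\kappa(\xi)/2d$ cannot be reduced
by any choice of rank, lengths or directions within this class.

The exact optimality concerns the potentials and their positive combinations. For
the Kolmogorov distance we proved the lower bound \eqref{kol}, without identifying
the best measure. The example of Theorem \ref{T3} uses a very large degree, and we
do not know how large $Z$ must be for a Kolmogorov distance $o(1/d)$ to become
possible.

\end{document}
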